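\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathrsfs,amsfonts,amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{pron}{Proposition}[section]
\newtheorem{Corol}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\def\E{\mathrm E}
\def\P{\mathrm P}
\newcommand{\oF}{\overline F}
\newcommand{\oG}{\overline G}
\newcommand{\oH}{\overline H}
\newcommand{\RV}{\mathscr R}
\newcommand{\GG}{\mathscr G}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\large\bf Necessary and sufficient dependence conditions in Breiman's theorem,
with applications to risk theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\small{\bf Abstract.}
Let $X$ have a regularly varying tail of index $-\alpha<0$, and let $Y>0$ satisfy
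$\P(Y>x)=o(\P(X>x))$. Cui and Wang (2024) proved that $\P(XY>x)/\P(X>x)$ has a finite limit
when $(X,Y)$ is conditionally dependent and $Y$ has a weighted moment, either of order above
$\alpha$ or, under a restriction on the slowly varying part of the tail of $X$, of order $\alpha$.
In both cases we replace conditional dependence by an explicit condition on the copula which is
necessary and sufficient for the conclusion to hold for all such marginal distributions.
The same theorem identifies the copulas for which the marginal hypotheses of Breiman, or those of
Proposition 2.1 of Denisov and Zwart, are sufficient, and the copulas for which no moment hypothesis
is needed. We also give an exact criterion for each fixed distribution of $X$, with no restriction
on its slowly varying part, and a result for $\alpha=0$. As an application we estimate the ruin
probabilities of a discrete-time risk model under ordinary moment conditions, uniformly in the time
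horizon when $\E Y^\alpha<1$.}

\section{Introduction}

Breiman's theorem describes the tail of a product in which one factor is regularly varying and the
other is lighter. In risk theory the factors are a net loss and a discount factor, and they are
seldom independent. This paper determines how much dependence the theorem can tolerate.

Throughout, $(X,Y)$ is a random vector with marginal distributions $F$ on $(-\infty,\infty)$ and $G$
on $(0,\infty)$, and $H$ is the distribution of $XY$. We write $\oF=1-F$, $u\vee v=\max\{u,v\}$ and
$u\wedge v=\min\{u,v\}$. Unspecified limits are taken as $x\to\infty$. For $\alpha\ge0$, the notation
$F\in\RV_{-\alpha}$ means that $\oF$ is positive and $\oF(xy)/\oF(x)\to y^{-\alpha}$ for every $y>0$.
The function $L(x)=x^\alpha\oF(x)$ is then slowly varying; see Bingham et al.\ \cite{BGT}.
We say that $(X,Y)$ has the \emph{Breiman property} if $\oH(x)/\oF(x)$ has a finite limit.

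The starting point is the theorem of Breiman \cite{B}, in the form given by Cline and
Samorodnitsky \cite{CS}.

\medskip\noindent{\bf Theorem 1.A.}
Let $X$ and $Y$ be independent, $F\in\RV_{-\alpha}$, and $\E Y^{\alpha+\varepsilon}<\infty$ for some
$\varepsilon>0$. Then $\oH(x)\sim\E Y^\alpha\,\oF(x)$.

\medskip
Denisov and Zwart \cite{DZ} found several ways to remove the $\varepsilon$. The following is their
Proposition 2.1.

\medskip\noindent{\bf Theorem 1.B.}
Let $X$ and $Y$ be independent, $F\in\RV_{-\alpha}$, $\E Y^\alpha<\infty$, $\oG(x)=o(\oF(x))$ and
\begin{equation}\label{DZ}
\limsup\sup_{1\le y\le x}L(x/y)/L(x)<\infty .
\end{equation}
Then $\oH(x)\sim\E Y^\alpha\,\oF(x)$.

\medskip
Yang and Wang \cite{YW} relaxed (\ref{DZ}) to the existence of a positive function $g$ such that
\begin{equation}\label{L}
g(x)\downarrow0,\quad xg(x)\uparrow\infty,\quad \oG(xg(x))=o(\oF(x)),\quad
\limsup\sup_{1\le y\le xg(x)}\frac{L(x/y)}{L(x)}<\infty .
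\end{equation}
If $F\in\RV_{-\alpha}$ and $\oG(x)=o(\oF(x))$, a function with the first three properties exists by
Lemma 3.3 of Tang \cite{T}. In that case (\ref{L}) follows from (\ref{DZ}), and in particular it holds
when $L$ is nondecreasing.

For dependent factors, Jiang and Tang \cite{JT} treated distributions of Farlie--Gumbel--Morgenstern
type, and Yang and Wang \cite{YW} and Maulik and Podder \cite{MP} treated Sarmanov distributions.
A nonparametric structure goes back to Asimit and Jones \cite{AJ}: the vector $(X,Y)$ is
\emph{conditionally dependent} (CD) if, for a positive measurable function $s$,
\begin{equation}\label{CD}
\P(X>x\mid Y=y)\sim s(y)\oF(x)
\end{equation}
uniformly in $y$ in the support of $G$. Chen et al.\ \cite[Lemma 3.1]{CXC} showed that, under a
tail condition on $G$, this structure reduces the problem to a product of independent factors.
The result that we improve is Theorem 2.1 of Cui and Wang \cite{CW}.

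\medskip\noindent{\bf Theorem 1.C.}
Let $(X,Y)$ be CD, $F\in\RV_{-\alpha}$ with $\alpha\ge0$, and $\oG(x)=o(\oF(x))$. Suppose that
(i) $\E Y^{\alpha+\varepsilon}s(Y)<\infty$ for some $\varepsilon>0$, or that
(ii) $\E Y^\alpha s(Y)<\infty$ and (\ref{L}) holds. Then $\oH(x)\sim\E[Y^\alpha s(Y)]\,\oF(x)$.

\medskip
Later work has used assumptions of the type (\ref{CD}) for weighted sums and bivariate products
\cite{KLPS,KP}. For independent factors, Gao et al.\ \cite{GKPWX} treat the case $\E Y^\alpha=\infty$,
in which $\oH/\oF$ diverges. A different approach is taken by Maulik et al.\ \cite{MRR} and by Kulik
and Soulier \cite[Proposition 2.2]{KS}; see also Foug\`eres and Mercadier \cite{FM} for multivariate
extensions. It assumes a conditional limit law together with the negligibility of a truncated moment
of the product $XY$ itself, which must then be verified in each model.

These dependence assumptions are sufficient conditions, and the uniformity in (\ref{CD}) is a real
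restriction. It forces $s$ to be bounded, and it excludes even one member of the Ali--Mikhail--Haq
family \cite[Propositions 2.3 and 2.4]{CW}. On the other hand, it cannot simply be replaced by
uniformity on bounded sets; see Remark \ref{remex}(iv). We therefore look for the exact condition.

Write $\P(X>x,Y>y)=C(\oF(x),\oG(y))$ with a copula $C$, and let $\alpha>0$. We show that the Breiman
property can hold for all bounded $Y$ only if $K(v)=\lim_{u\downarrow0}C(u,v)/u$ exists. The function
$K$ gives a meaning to the weighted moments of Theorem 1.C without CD. Part (ii) of that theorem then
holds for all its admissible margins if and only if, for some $c,\eta>0$,
\begin{equation}\label{intro}
C(u,v)\le c\,u\big\{K(v)^\theta+v(u\vee v)^\eta\big\},\qquad u,v\in(0,1],
\end{equation}
with $\theta=1$. Part (i) holds for all its admissible margins if and only if such a bound is valid
for every $\theta\in(0,1)$. Both statements are cases of Theorem \ref{main}, which allows moments of
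any order and a general weighting. Necessity always refers to a class of margins in this way. For a
single pair of margins, for instance with $Y$ constant, the copula may be irrelevant.

Section 2 introduces the dependence conditions, gives examples and proves Theorem \ref{main}. It then
gives the exact criterion for a fixed $F$ and treats the index $\alpha=0$. Section 3 applies the
results to ruin probabilities.

\section{Breiman's theorem for a general random vector}

\subsection{Concepts, properties and examples}

By Sklar's theorem, every vector $(X,Y)$ has a \emph{survival copula} $C$, that is, a copula with
\[
\P(X>x,Y>y)=C(\oF(x),\oG(y))\qquad\text{for all }x,y.
\]
Conversely, every triple $(C,F,G)$ defines a joint distribution, and hence a distribution $H$;
see Nelsen \cite{N}. When we fix $C$ and vary the margins, this is the joint distribution meant.

\begin{defin}
A copula $C$ satisfies \emph{condition} (K) if $K(v)=\lim_{u\downarrow0}C(u,v)/u$ exists for every
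$v\in[0,1]$.
\end{defin}

If (K) holds and $\oF>0$, then $\P(Y>y\mid X>x)\to K(\oG(y))$ for every $y$.

\begin{defin}
A \emph{gauge} is a nondecreasing function $W:[0,1]\to[0,1]$ with $W(0)=0$. For $\beta>0$, put
\[
I_\beta(W,G)=\int_0^\infty\beta y^{\beta-1}W(\oG(y))\,dy .
\]
Let $\GG_\beta(F,W)$ be the class of distributions $G$ on $(0,\infty)$ with $\oG(x)=o(\oF(x))$ and
$I_\beta(W,G)<\infty$. For $\theta>0$, a copula $C$ satisfies \emph{condition} $B_\theta(W)$ if there
are $c,\eta>0$ such that
\begin{equation}\label{B}
C(u,v)\le c\,u\big\{W(v)^\theta+v(u\vee v)^\eta\big\}\qquad\text{for all }u,v\in(0,1].
\end{equation}
\end{defin}

Three gauges are of special interest. For $W(v)=v$ we have $I_\beta(W,G)=\E Y^\beta$. For $W=0$ there
is no moment condition. For $W=K$ we obtain the weighted moments of Theorem 1.C, as the next
proposition shows.

Condition $B_\theta(W)$ becomes stronger as $\theta$ increases. It restricts $C$ only near the origin,
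because
\begin{equation}\label{local}
C(u,v)\le u\wedge v\le\delta^{-1-\eta}uv(u\vee v)^\eta\qquad\text{if }u\vee v\ge\delta .
\end{equation}

\begin{pron}\label{propCD}
Let $(X,Y)$ be CD, with $\oF>0$. Then it has a survival copula that satisfies {\rm(K)} and $B_1(K)$.
The function $K$ is continuous, and $I_\beta(K,G)=\E Y^\beta s(Y)$ for all $\beta>0$.
\end{pron}

\begin{proof}
Integration of (\ref{CD}) gives $\E s(Y)=1$. Put $K(v)=\int_0^vs(G^{\leftarrow}(1-t))\,dt$, where
$G^\leftarrow$ is the quantile function. Then $K$ is continuous, it is affine on each gap in the range
of $\oG$, and $K(\oG(y))=\E s(Y)\one_{\{Y>y\}}$. Fubini's theorem gives the formula for $I_\beta$.

Let $C$ be the survival copula obtained by bilinear interpolation across the gaps in the ranges of
$\oF$ and $\oG$, as in the proof of Sklar's theorem in \cite{N}. Given $\varepsilon>0$, integration of
(\ref{CD}) provides an $x_0$ such that
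\[
(1-\varepsilon)uK(v)\le C(u,v)\le(1+\varepsilon)uK(v)
\]
for $u=\oF(x)$, $x\ge x_0$, and $v$ in the range of $\oG$. By continuity and interpolation, the same
bounds hold for all $u\le\oF(x_0)$ and all $v$. This proves (K), and together with (\ref{local}) it
proves $B_1(K)$.
\end{proof}

\begin{exam}\label{exAMH}
The Ali--Mikhail--Haq distribution with parameter $-1$ has survival copula
\[
C(u,v)=\frac{uv(u+v)}{1+uv}\le2uv(u\vee v).
\]
Thus $K(v)=v^2$, and $B_\theta(W)$ holds for every $\theta$ and $W$. For fixed $u$, the ratio
$C(u,v)/(uK(v))$ is unbounded as $v\downarrow0$. So the second term in (\ref{intro}) cannot be omitted.
\end{exam}

\begin{exam}\label{exG}
Let $C$ be the Gaussian copula with correlation $\rho\in(-1,0)$, and let $\Phi$ be the standard normal
distribution. For $u=\overline\Phi(a)$ and $v=\overline\Phi(b)$, conditioning gives
$C(u,v)\le u\overline\Phi\big((b-\rho a)/\sqrt{1-\rho^2}\big)$. Hence $K=0$ on $[0,1)$. If $a\ge b\ge0$,
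the bound is at most $u\overline\Phi(\tau b)$ with $\tau=\sqrt{(1-\rho)/(1+\rho)}>1$, and this is at
most $cuv^{1+\eta}$ when $0<\eta<\tau^2-1$. By symmetry and (\ref{local}), $B_\theta(W)$ again holds
for every $\theta$ and $W$.
\end{exam}

\begin{exam}\label{exMO}
Suppose that $K(v)$ and $v/K(v)$ are continuous distribution functions on $[0,1]$ that vanish at $0$.
Then $C(u,v)=\min\{uK(v),v\}$ is a copula. Indeed, it is the distribution of $(U,V_1\vee V_2)$, where
$U$ is uniform, $V_2$ is comonotone with $U$ and has distribution $v/K(v)$, and $V_1$ is independent of
both and has distribution $K$. Conditions (K) and $B_1(K)$ clearly hold. For $0<\gamma<1$, two possible
choices are
\[
K_1(v)=v^\gamma,\qquad K_2(v)=\frac{v^\gamma}{1+(1-\gamma)\log(1/v)} .
\]
The first gives a Marshall--Olkin copula. In both cases $K(v)/v$ is unbounded. Since CD forces $s$ to
be bounded, the vector is not CD when $G$ is continuous.
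\end{exam}

\begin{exam}\label{exbad}
Let $\delta_j=4^{-j}$ and $\phi_j=\one_{(\delta_j,2\delta_j]}-2\delta_j\one_{(1/2,1]}$ for $j\ge1$.
Each $\phi_j$ has integral zero, and
\[
1+\sum_{j\ge1}\frac{\phi_j(u)\phi_j(v)}{2j\delta_j}
\]
is nonnegative, so it is the density of a copula $C$. As $u\downarrow0$, this density tends to $1$
uniformly in $v\ge v_0$, for each $v_0>0$. Hence $K(v)=v$. If $F$ and $G$ are unbounded above, then
(\ref{CD}) holds with $s=1$, uniformly on bounded sets of $y$. However,
$C(2\delta_j,2\delta_j)\ge\delta_j/(2j)$, so $B_\theta(K)$ fails for every $\theta>0$.
\end{exam}

\subsection{The exact dependence condition}

\begin{thm}\label{main}
Let $\alpha>0$, let $C$ be any copula and let $W$ be any gauge.

{\rm(i)} Let $\beta>0$. The Breiman property holds for all $F\in\RV_{-\alpha}$ and
$G\in\GG_\beta(F,W)$ if and only if $C$ satisfies {\rm(K)} and $B_\theta(W)$ for some
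$\theta>\alpha/\beta$.

{\rm(ii)} The Breiman property holds for all $F\in\RV_{-\alpha}$ and $G\in\GG_\alpha(F,W)$ that
satisfy {\rm(\ref{L})} if and only if $C$ satisfies {\rm(K)} and $B_1(W)$.

In either case, when the conditions on $C$ hold, all these margins satisfy
\begin{equation}\label{limit}
\lim\frac{\oH(x)}{\oF(x)}=I_\alpha(K,G)=\int_0^\infty\alpha y^{\alpha-1}K(\oG(y))\,dy<\infty .
\end{equation}
If the required bound {\rm(\ref{B})} fails, then $\limsup\oH(x)/\oF(x)=\infty$ for some margins in the
stated class. In case {\rm(ii)} they can be chosen with $L$ nondecreasing.
\end{thm}

We prepare the proof with four lemmas. Put
\[
f_k=\oF(2^k),\qquad q_k=\oG(2^k),\qquad k\ge0 .
\]
If $F\in\RV_{-\alpha}$, then $f_j/f_{j+1}\to2^\alpha$. This gives Potter's bounds in the following
form: for each $\delta>0$ there is a constant $c_\delta$ such that
\begin{equation}\label{potter}
c_\delta^{-1}2^{(\alpha-\delta)k}\le f_j/f_{j+k}\le c_\delta2^{(\alpha+\delta)k},\qquad j,k\ge0 .
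\end{equation}
By monotonicity,
\begin{equation}\label{series}
I_\beta(W,G)<\infty\quad\Longleftrightarrow\quad\sum_{k\ge0}2^{k\beta}W(q_k)<\infty .
\end{equation}
The first lemma is the usual truncation argument; compare \cite{MRR} and \cite[Proposition 2.2]{KS}.

\begin{lemma}\label{trunc}
Let $F\in\RV_{-\alpha}$ with $\alpha>0$, and let $C$ satisfy {\rm(K)}. Then {\rm(\ref{limit})} holds
provided that
\begin{equation}\label{N}
\lim_{M\to\infty}\limsup_{x\to\infty}\P(XY>x,Y>M)/\oF(x)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $0=y_0<y_1<\dots<y_l=M$ and let $A_i=\{x/y_i<X\le x/y_{i-1}\}$, where $x/y_0=\infty$.
For each $y\ge0$,
\[
\P(A_i,Y>y)/\oF(x)\to(y_i^\alpha-y_{i-1}^\alpha)K(\oG(y)).
\]
On $A_i$, the inequality $Y>y_i$ implies $XY>x$, which in turn implies $Y>y_{i-1}$. Summing over $i$
gives lower and upper Riemann--Stieltjes sums of the bounded monotone function $K(\oG(\cdot))$.
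Refining the partition, we obtain
\[
\P(XY>x,X>x/M)/\oF(x)\to\int_0^M\alpha y^{\alpha-1}K(\oG(y))\,dy .
\]
Hence $\liminf\oH(x)/\oF(x)\ge I_\alpha(K,G)$. The remaining event $\{XY>x,X\le x/M\}$ is contained in
$\{XY>x,Y>M\}$. So (\ref{N}) shows that $\limsup\oH(x)/\oF(x)$ is finite and at most $I_\alpha(K,G)$.
\end{proof}

\begin{lemma}\label{dyadic}
Let $F\in\RV_{-\alpha}$ with $\alpha\ge0$. For large $n$, let $k_n\le n$ be integers with
$q_{k_n+1}=o(f_n)$, and put
\[
\Sigma_N(n)=\frac1{f_n}\sum_{k=N}^{k_n}C(f_{n-k},q_k).
\]
If $\lim_{N\to\infty}\limsup_{n\to\infty}\Sigma_N(n)=0$, then {\rm(\ref{N})} holds.
\end{lemma}

\begin{proof}
Let $2^{n+1}\le x<2^{n+2}$. If $XY>x$ and $2^k<Y\le2^{k+1}$, then $X>2^{n-k}$. Therefore
\[
\P(XY>x,Y>2^N)\le f_n\Sigma_N(n)+q_{k_n+1}.
\]
It remains to note that $\oF(x)\ge f_{n+2}\sim4^{-\alpha}f_n$.
\end{proof}

The other two lemmas are used for necessity.

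\begin{lemma}\label{needK}
Fix $C$ and $F\in\RV_{-\alpha}$ with $\alpha>0$. If the Breiman property holds for every two-point
distribution $G$, then $C$ satisfies {\rm(K)}.
\end{lemma}

\begin{proof}
The cases $v=0$ and $v=1$ are trivial. For $v,a\in(0,1)$, let $\P(Y=1)=v=1-\P(Y=a)$. Then
\[
C(\oF(x),v)\le\oH(x)\le C(\oF(x),v)+\oF(x/a).
\]
So the upper and lower limits of $C(\oF(x),v)/\oF(x)$ differ by at most $a^\alpha$. Since $a$ is
arbitrary, this ratio converges. Every small $u$ lies in an interval $[\oF(x),\oF(x-1)]$, where
$x\to\infty$ as $u\downarrow0$. As $\oF(x-1)\sim\oF(x)$ and $C$ is monotone, $C(u,v)/u$ converges too.
\end{proof}

\begin{lemma}\label{build}
Let $\oF>0$ and $\beta>0$. Suppose that $y_i>0$ and $v_i\in[0,1]$, $i\ge1$, satisfy
\[
\lim_{i\to\infty}v_i/\oF(y_i)=0,\qquad\sum_{i\ge1}y_i^\beta W(v_i)<\infty .
\]
Then there is a $G\in\GG_\beta(F,W)$ such that $\P(X>x,Y\ge y_i)\ge C(\oF(x),v_i)$ for all $x$ and $i$.
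\end{lemma}

\begin{proof}
Put $\oG(y)=1$ for $y<1$ and $\oG(y)=\max\{v_i:y_i>y\}$ for $y\ge1$, with $\max\emptyset=0$. Since
$v_i\to0$, the maximum is attained, and $\oG$ is nonincreasing and right-continuous. For $y\ge1$,
\[
\frac{\oG(y)}{\oF(y)}\le\sup_{i:\,y_i>y}\frac{v_i}{\oF(y_i)},\qquad
W(\oG(y))\le\sum_{i\ge1}W(v_i)\one_{\{y<y_i\}} .
\]
The first bound tends to zero as $y\to\infty$, because each fixed $i$ eventually leaves the supremum.
The second gives $I_\beta(W,G)\le1+\sum_iy_i^\beta W(v_i)$. Finally, $\P(Y\ge y_i)\ge v_i$, and the
last assertion follows from the continuity and monotonicity of $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Sufficiency.} We verify the hypothesis of Lemma \ref{dyadic}. In case (i), take $k_n=n$.
In case (ii), take $\theta=1$ and $k_n=\lfloor\log_2(2^ng(2^n))\rfloor$, with $g$ from (\ref{L}).
In both cases $k_n\le n$ for large $n$, and $q_{k_n+1}=o(f_n)$.

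Let $\varepsilon_N=\sup_{k\ge N}q_k/f_k$, so that $\varepsilon_N\to0$. Once $\varepsilon_N\le1$,
inequality (\ref{B}) gives
\begin{equation}\label{two}
\Sigma_N(n)\le c\sum_{k=N}^{k_n}\frac{f_{n-k}}{f_n}W(q_k)^\theta
+c\,\varepsilon_N\sum_{k=0}^n\frac{f_{n-k}f_k}{f_n}(f_{n-k}\vee f_k)^\eta .
\end{equation}
By symmetry and (\ref{potter}), the last sum is at most
\[
2\sum_{0\le j\le n/2}\frac{f_{n-j}}{f_n}f_j^{1+\eta}
\le2c_\delta^{2+\eta}\sum_{j\ge0}2^{j\{\alpha+\delta-(\alpha-\delta)(1+\eta)\}} .
\]
This is finite for small $\delta$, because $\alpha\eta>0$. So the second term of (\ref{two}) tends to
zero as $N\to\infty$, uniformly in $n$.

Consider the first term. In case (i), $W(q_k)=O(2^{-k\beta})$ by (\ref{series}). Choose
$0<\delta<\beta\theta-\alpha$. The first term is then at most a constant multiple of
$\sum_{k\ge N}2^{k(\alpha+\delta-\beta\theta)}$. In case (ii), condition (\ref{L}) gives
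\[
f_{n-k}/f_n=2^{k\alpha}L(2^{n-k})/L(2^n)\le c'2^{k\alpha},\qquad0\le k\le k_n,
\]
for large $n$. The first term is then at most $cc'\sum_{k\ge N}2^{k\alpha}W(q_k)$. In both cases the
bound is the tail of a convergent series. Lemmas \ref{dyadic} and \ref{trunc} now give (\ref{N}) and
(\ref{limit}).

\medskip\emph{Necessity.} A Pareto distribution $F$ and a two-point distribution $G$ are admissible in
both cases. So (K) is necessary by Lemma \ref{needK}.

Suppose that the required bound (\ref{B}) fails. We construct margins on $[1,\infty)$ for which
$\oH/\oF$ is unbounded. The idea is to select points where the bound is badly violated and to adapt the
slowly varying function to them. It is enough to do this with $(\alpha,\beta)$ replaced by $(1,p)$,
where $p=\beta/\alpha$ in case (i) and $p=1$ in case (ii). Indeed, the vector
$(X^{1/\alpha},Y^{1/\alpha})$ then has the same copula and all the required properties.

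We shall define a continuous, increasing, piecewise linear function $T$ on $[0,\infty)$ with $T(0)=0$,
and then define $F$ by
\begin{equation}\label{T}
\oF(e^{T(t)})=e^{-t},\qquad t\ge0 .
\end{equation}
For $i\ge1$ let $\eta_i=1/i$. Put $\sigma_i=1/(1+\eta_i)$ in case (i) and $\sigma_i=1$ in case (ii), and
let $\theta_i=1/(p\sigma_i)$. By assumption, $B_{\theta_i}(W)$ fails for every $i$.

Start with $t_0=0$, and suppose that $T$ has been defined on $[0,t_{i-1}]$. Let $D=2t_{i-1}+3i$.
There are $u_i,v_i\in(0,1]$ with
\[
C(u_i,v_i)>e^Du_i\big\{W(v_i)^{\theta_i}+v_i(u_i\vee v_i)^{\eta_i}\big\}.
\]
Suppressing the index $i$, define nonnegative numbers $a,b,r,h$ by
\begin{equation}\label{logs}
u_i=e^{-a},\qquad v_i=e^{-b},\qquad C(u_i,v_i)=e^{-a-r},\qquad h=a\wedge b .
\end{equation}
The choice of $(u_i,v_i)$ implies
\begin{equation}\label{viol}
W(v_i)\le e^{-p\sigma_i(r+D)},\qquad r+D<b+\eta_ih .
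\end{equation}
Since $C(u,v)\le u\wedge v$, we have $r\ge b-h$. Hence $D<(1+\eta_i)h\le2h$, and so $h>t_{i-1}$.
Put $t_i=a+b+r+i$ and extend $T$ with
\[
\text{slope }\sigma_i(1+\eta_i)\ \text{ on }[t_{i-1},h],\qquad\text{slope }\sigma_i\ \text{ on }[h,t_i].
\]
As $t_i\to\infty$, this defines $T$ on $[0,\infty)$. Its slopes lie in $[1/2,2]$ and tend to $1$, so
$F\in\RV_{-1}$. In case (ii) all slopes are at least $1$, so $L(e^{T(t)})=e^{T(t)-t}$ is nondecreasing.

Let $x_i=e^{T(a)}$ and $y_i=e^{\sigma_i(r+i)}$. The interval $[a,a+r+i]$ lies in $[h,t_i]$, so
$x_iy_i=e^{T(a+r+i)}$. Thus
\begin{equation}\label{gain}
\oF(x_i)=u_i,\qquad\oF(x_iy_i)=e^{-i}C(u_i,v_i).
\end{equation}
The first inequality in (\ref{viol}) gives
\[
y_i^pW(v_i)\le e^{-p\sigma_i(D-i)}\le e^{-pi}.
\]
The second gives
\begin{align*}
T(b)&\ge\sigma_i(1+\eta_i)(h-t_{i-1})+\sigma_i(b-h)\\
&\ge\sigma_i(b+\eta_ih-2t_{i-1})>\sigma_i(r+3i)\ge\log y_i+i .
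\end{align*}
The slopes of $T$ are at most $2$, so $T^{-1}(\log y_i)\le b-i/2$. In other words,
$v_i\le e^{-i/2}\oF(y_i)$.

Lemma \ref{build} therefore provides a $G\in\GG_p(F,W)$ such that, by (\ref{gain}),
\[
\oH(x_iy_i)\ge\P(X>x_i,Y\ge y_i)\ge C(u_i,v_i)=e^i\,\oF(x_iy_i).
\]
Since $x_iy_i\to\infty$, we have $\limsup\oH(x)/\oF(x)=\infty$. In case (ii), condition (\ref{L}) holds
because $L$ is nondecreasing and $\oG(x)=o(\oF(x))$.
\end{proof}

We now specialize the gauge. The choice $W=K$ gives the exact range of Theorem 1.C.

\begin{Corol}\label{corK}
Let $\alpha>0$ and let $C$ satisfy {\rm(K)}. Consider margins with $F\in\RV_{-\alpha}$ and
$\oG(x)=o(\oF(x))$.

{\rm(i)} Relation {\rm(\ref{limit})} holds for all such margins with
$I_{\alpha+\varepsilon}(K,G)<\infty$ for some $\varepsilon>0$ if and only if $B_\theta(K)$ holds for
every $\theta\in(0,1)$.

{\rm(ii)} It holds for all such margins satisfying $I_\alpha(K,G)<\infty$ and {\rm(\ref{L})} if and
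only if $B_1(K)$ holds.
\end{Corol}

Here (i) follows by applying Theorem \ref{main}(i) to every $\beta>\alpha$. By Proposition
\ref{propCD}, the corollary contains Theorem 1.C for $\alpha>0$.

Next take $W(v)=v$. For $\theta\le1$, condition $B_\theta(W)$ is then equivalent to
$C(u,v)\le cuv^\theta$ for some $c$. Also, $\E Y^\beta<\infty$ with $\beta>\alpha$ implies
$\oG(x)=o(\oF(x))$. Define
\[
\kappa(C)=\sup\Big\{\theta\in[0,1]:\ \sup_{u,v\in(0,1]}\frac{C(u,v)}{uv^\theta}<\infty\Big\}.
\]
Theorem \ref{main}, together with Lemma \ref{needK}, takes the following form.

\begin{Corol}\label{corid}
Let $\alpha>0$ and let $C$ be any copula.

{\rm(i)} Let $\beta>\alpha$. The Breiman property holds whenever $F\in\RV_{-\alpha}$ and
$\E Y^\beta<\infty$ if and only if {\rm(K)} holds and $\beta\kappa(C)>\alpha$.

{\rm(ii)} It holds for all margins allowed in Theorem {\rm1.A} if and only if {\rm(K)} holds and
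$\kappa(C)=1$.

{\rm(iii)} It holds for all margins allowed in Theorem {\rm1.B} if and only if {\rm(K)} holds and
$C(u,v)\le cuv$ for some $c$ and all $u,v$.
\end{Corol}

The inequality in (iii) is the wide upper orthant dependence of Wang et al.\ \cite{WWG}, which appears
here as a necessary condition. Finally, take $W=0$.

\begin{Corol}\label{corzero}
Let $\alpha>0$. The Breiman property holds whenever $F\in\RV_{-\alpha}$ and $\oG(x)=o(\oF(x))$ if and
only if {\rm(K)} holds and $C(u,v)\le cuv(u\vee v)^\eta$ for some $c,\eta>0$ and all $u,v$.
\end{Corol}

\begin{rem}\label{remex}
Let $F\in\RV_{-\alpha}$ with $\alpha>0$, and let $\oG(x)=o(\oF(x))$.

(i) The limit in (\ref{limit}) can be zero. If $K(v)>0$ for some $v<1$, then it is positive for every
$G$, and (\ref{limit}) implies $H\in\RV_{-\alpha}$.

(ii) No further hypothesis is needed in Examples \ref{exAMH} and \ref{exG}. In the first, the limit is
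$\E(Y\wedge Y')^\alpha$, where $Y'$ is an independent copy of $Y$. In the second, it is $y_*^\alpha$,
where $y_*$ is the left endpoint of $G$.

(iii) For the Marshall--Olkin copula of Example \ref{exMO}, both parts of Corollary \ref{corK} apply,
with limit $\int_0^\infty\alpha y^{\alpha-1}\oG(y)^\gamma dy$. Here $\kappa(C)=\gamma$. So an ordinary
moment of order $\beta>\alpha$ is sufficient for all margins exactly when $\beta>\alpha/\gamma$.

(iv) In Example \ref{exbad}, for every $\beta>\alpha$ there are margins with $\E Y^\beta<\infty$ and
$\limsup\oH(x)/\oF(x)=\infty$. Thus Theorem 1.C would be false if (\ref{CD}) were required to hold
uniformly on bounded sets only.
\end{rem}

\subsection{A criterion for a fixed distribution $F$}

Theorem \ref{main} lets $F$ vary, and its second part retains the restriction (\ref{L}). We now fix an
arbitrary $F\in\RV_{-\alpha}$. Given $C$, $W$ and $\beta$, define for $\lambda>0$ and $0\le k\le n$
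\[
d_{n,k}(\lambda)=\sup\Big\{\frac{C(f_{n-k},v)}{f_n}-\lambda2^{k\beta}W(v):\
0\le v\le f_k,\ \ 2^{k\beta}W(v)\le1\Big\}.
\]
These numbers do not involve $G$. Since $v=0$ is admissible, $0\le d_{n,k}(\lambda)\le f_{n-k}/f_n$.

\begin{thm}\label{fixed}
Let $\alpha,\beta>0$ and $F\in\RV_{-\alpha}$, let $C$ be a copula and let $W$ be a gauge. The Breiman
property holds for every $G\in\GG_\beta(F,W)$ if and only if $C$ satisfies {\rm(K)} and
\begin{equation}\label{D}
\sup_{n\ge0}\sum_{k=0}^nd_{n,k}(\lambda)<\infty\qquad\text{for some }\lambda>0 .
\end{equation}
In that case {\rm(\ref{limit})} holds for every $G\in\GG_\beta(F,W)$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} Let $\Delta$ be the supremum in (\ref{D}). Fix $G\in\GG_\beta(F,W)$ and an integer
$r\ge1$. For all large $k$ we have $q_k\le f_{k+r}$ and $2^{(k+r)\beta}W(q_k)\le1$. For these $k$ and
$n\ge k$, the value $v=q_k$ is admissible in $d_{n+r,k+r}(\lambda)$, so
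\[
C(f_{n-k},q_k)/f_{n+r}\le d_{n+r,k+r}(\lambda)+\lambda2^{(k+r)\beta}W(q_k).
\]
With $k_n=n$ and $N$ large, it follows that
\[
\limsup_{n\to\infty}\Sigma_N(n)\le2^{-r\alpha}\Big(\Delta+\lambda2^{r\beta}\sum_{k\ge N}2^{k\beta}W(q_k)\Big).
\]
Let $N\to\infty$ and then $r\to\infty$. Lemmas \ref{dyadic} and \ref{trunc} give (\ref{limit}).

\medskip\emph{Necessity.} Condition (K) follows from Lemma \ref{needK}. Suppose that (\ref{D}) fails.
For an integer $r\ge1$, put $\lambda_r=r2^{r\alpha}$. Each $d_{n,k}(\lambda_r)$ is finite, and the terms
with $k<r$ are bounded in $n$. So we can choose $n=n_r\ge2r$ with
\[
\sum_{k=r}^nd_{n,k}(\lambda_r)>\lambda_r,\qquad f_n\ge\tfrac12\,2^{-r\alpha}f_{n-r}.
\]
Choose admissible values $v_{r,k}$, $r\le k\le n$, such that the numbers
\[
a_k=C(f_{n-k},v_{r,k})/f_n,\qquad b_k=2^{k\beta}W(v_{r,k})\le1
\]
satisfy $a_k\ge\lambda_rb_k$ for each $k$ and $\sum_ka_k\ge\lambda_r$. Then there is a set
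$J_r\subset\{r,\dots,n\}$ with
\begin{equation}\label{select}
\sum_{k\in J_r}b_k\le2,\qquad\sum_{k\in J_r}a_k\ge\lambda_r .
\end{equation}
Indeed, if $\sum_kb_k\le1$, take all indices. Otherwise add indices one at a time until the sum of the
$b_k$ first exceeds $1$.

List the pairs $(2^{k-r},v_{r,k})$, $k\in J_r$, $r\ge1$, in order of increasing $r$. By (\ref{potter})
and (\ref{select}),
\[
\frac{v_{r,k}}{\oF(2^{k-r})}\le\frac{f_k}{f_{k-r}}\le c_{\alpha/2}2^{-r\alpha/2},\qquad
\sum_{k\in J_r}2^{(k-r)\beta}W(v_{r,k})\le2^{1-r\beta}.
\]
So Lemma \ref{build} applies. It provides a $G\in\GG_\beta(F,W)$ such that, for every $r$ and $n=n_r$,
the events
\[
A_k=\{X>2^{n-k},\,Y\ge2^{k-r}\},\qquad k\in J_r,
\]
satisfy $\P(A_k)\ge a_kf_n$. If at least $l+1$ of them occur, the largest and smallest of their indices
differ by at least $l$, and hence $XY>2^{n-r+l}$. Computing the expected number of events that occur,
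we obtain
\[
\frac r2f_{n-r}\le\lambda_rf_n\le\sum_{k\in J_r}\P(A_k)\le\sum_{l\ge0}\oH(2^{n-r+l}).
\]
If $\oH(x)=O(\oF(x))$, then by (\ref{potter}) the right side is at most $c'f_{n-r}$, with $c'$
independent of $r$. This is impossible for large $r$. Hence $\limsup\oH(x)/\oF(x)=\infty$.
\end{proof}

\begin{rem}
At the critical order $\beta=\alpha/\kappa(C)$, the answer can depend on $L$. Take the copula of Example
\ref{exMO} with $K=K_2$, so that $\kappa(C)=\gamma$. Let $W(v)=v$ and $\beta=\alpha/\gamma$. If
$\oF(x)=x^{-\alpha}$ for $x\ge1$, the substitution $w=2^{k\beta}v$ gives, for some constant $c$,
\[
d_{n,k}(1)\le\sup_{0\le w\le1}\Big\{\frac{cw^\gamma}{k+1}-w\Big\}=O\big((k+1)^{-1/(1-\gamma)}\big).
\]
This bound is summable. So $\E Y^{\alpha/\gamma}<\infty$ is sufficient for this $F$. By Corollary
\ref{corid}(i), it is not sufficient for all $F\in\RV_{-\alpha}$.
\end{rem}

\subsection{The index zero}

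For a slowly varying tail the condition takes a different form. We assume here that the conditional
law of $Y$ loses no mass at $0$ or at $\infty$. This holds for CD vectors by Proposition \ref{propCD},
so the next theorem, with $W=K$, contains the case $\alpha=0$ of Theorem 1.C.

\begin{thm}\label{zero}
Let $C$ satisfy {\rm(K)}, with $K(0+)=0$ and $K(1-)=1$.

{\rm(i)} Let $\beta>0$ and let $W$ be a gauge. Then $\oH(x)\sim\oF(x)$ for all $F\in\RV_0$ and
$G\in\GG_\beta(F,W)$ if and only if there are $c,\theta>0$ and $u_0\in(0,1)$ such that
\begin{equation}\label{B0}
C(u,v)\le cuW(v)^\theta\qquad\text{for all }u,v\in(0,u_0].
\end{equation}

{\rm(ii)} If $F\in\RV_0$ and {\rm(\ref{L})} holds, then $\oH(x)\sim\oF(x)$ without any further
condition on $C$.
\end{thm}

\begin{proof}
For $y>0$ we have $\oH(x)\ge C(\oF(x/y),\oG(y))$, so $\liminf\oH(x)/\oF(x)\ge K(\oG(y))$. The right side
tends to $1$ as $y\downarrow0$. Also $\oH(x)\le\oF(x/M)+\P(XY>x,Y>M)$. Hence (\ref{N}) implies
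$\oH(x)\sim\oF(x)$.

In (ii), condition (\ref{L}) gives $\oF(1/g(x))\le c'\oF(x)$ for large $x$. Moreover,
\[
\P(XY>x,Y>M)\le\oG(xg(x))+C\big(\oF(1/g(x)),\oG(M)\big).
\]
So the upper limit in (\ref{N}) is at most $c'K(\oG(M))$, which tends to zero as $M\to\infty$.

For sufficiency in (i), choose $j$ with $f_j\le u_0$ and take $k_n=n-j$ in Lemma \ref{dyadic}. By
(\ref{B0}), (\ref{potter}) and (\ref{series}), for large $N$ the sum $\Sigma_N(n)$ is at most a constant
multiple of $\sum_{k\ge N}2^{-k\beta\theta/2}$. This proves (\ref{N}).

For necessity, suppose that (\ref{B0}) fails for all $c,\theta,u_0$. We again define $F$ by (\ref{T}),
starting from $t_0=0$. At stage $i$, choose $u_i,v_i\le e^{-(t_{i-1}+i+1)}$ with
\[
C(u_i,v_i)>e^{2i}u_iW(v_i)^{1/(\beta i)},
\]
and define $a,b,r,h$ by (\ref{logs}). Put $t_i=a+b+r+i$. Extend $T$ with slope $i(r+i)$ on
$[t_{i-1},h]$ and slope $i$ on $[h,t_i]$. The slopes tend to infinity, so $F\in\RV_0$.

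With $x_i=e^{T(a)}$ and $y_i=e^{i(r+i)}$, relation (\ref{gain}) holds, and
$y_i^\beta W(v_i)\le e^{-\beta i^2}$. Furthermore $T(b-i)\ge T(t_{i-1}+1)\ge\log y_i$, so
$v_i\le e^{-i}\oF(y_i)$. Lemma \ref{build} now provides a $G\in\GG_\beta(F,W)$ with
$\oH(x_iy_i)\ge e^i\oF(x_iy_i)$ for all $i$.
\end{proof}

\section{Applications to risk theory}

We use the discrete-time risk model of Nyrhinen \cite{Ny}; see also Tang and Tsitsiashvili \cite{TT}.
Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)$, where $X_i$ is the net loss in period $i$
and $Y_i$ is the discount factor for that period. With initial capital $x\ge0$, the ruin probabilities
are
\[
\psi_n(x)=\P\Big(\max_{1\le k\le n}\sum_{i=1}^kX_i\prod_{j=1}^iY_j>x\Big),\qquad
\psi_\infty(x)=\lim_{n\to\infty}\psi_n(x).
\]
Their asymptotics were studied in \cite{YW,MP} for Sarmanov vectors and in \cite{CXC,CW} for CD vectors.
In \cite{YW,CW} the infinite horizon is treated under a moment of order above $\alpha$. The next theorem
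covers the copulas of Corollary \ref{corid}, and it includes the infinite horizon under a moment of order
$\alpha$. We use ordinary moments, because $Y_1$ is independent of the later losses that it discounts.

\begin{thm}\label{ruin}
Let $F\in\RV_{-\alpha}$ with $\alpha>0$, and let $C$ satisfy {\rm(K)}. Suppose that

{\rm(i)} $\E Y^\beta<\infty$ for some $\beta$ with $\beta\kappa(C)>\alpha$, or that

{\rm(ii)} $\E Y^\alpha<\infty$, {\rm(\ref{L})} holds, and $C(u,v)\le cuv$ for some $c$ and all $u,v$.

\noindent Put $m=I_\alpha(K,G)$ and $\mu=\E Y^\alpha$. Then, for each finite $n\ge1$,
\begin{equation}\label{psi}
\lim\frac{\psi_n(x)}{\oF(x)}=m\sum_{i=0}^{n-1}\mu^i .
\end{equation}
If $\mu<1$, the convergence is uniform over $1\le n\le\infty$.
\end{thm}

Since $\psi_1=\oH$, Corollary \ref{corid} shows that the conditions on $C$ cannot be weakened if
(\ref{psi}) is to hold with a finite limit for all the corresponding margins. Once the tail of $XY$ is
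known, the proof follows the comparison method of Grey \cite{Gr}.

\begin{proof}
By Theorem \ref{main}, $\oH(x)/\oF(x)\to m<\infty$. Let $Z\ge0$ be independent of $(X,Y)$, with
$\P(Z>x)/\oF(x)\to z\in[0,\infty)$. We first show that
\begin{equation}\label{step}
\P(XY+YZ>x)/\oF(x)\to m+\mu z .
\end{equation}
There is a constant $c'$ with $\P(Z>t)\le c'\oF(t)$ for all $t>0$. The sufficiency proof of Theorem
\ref{main} gives (\ref{N}) for the copula $uv$ with the margins $F$ and $G$. Hence
\begin{equation}\label{NZ}
\lim_{M\to\infty}\limsup_{x\to\infty}\P(YZ>x,Y>M)/\oF(x)=0 .
\end{equation}
If $A\subset\{Y\le M\}$ is an event determined by $(X,Y)$, dominated convergence gives
\begin{equation}\label{bounded}
\P(YZ>x,A)/\oF(x)\to z\,\E Y^\alpha\one_A .
\end{equation}
Thus $\P(YZ>x)/\oF(x)\to\mu z$. Moreover,
\[
\P(XY>x,YZ>x)\le\oH(x)\P(Z>x/M)+\P(YZ>x,Y>M),
\]
so the left side is $o(\oF(x))$ by (\ref{NZ}). For $\varepsilon\in(0,1)$ and $x>M^2$,
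\begin{align*}
\P(XY+YZ>x)&\le\oH((1-\varepsilon)x)+\P(YZ>(1-\varepsilon)x)+\P(XY>\varepsilon x,YZ>\varepsilon x),\\
\P(XY+YZ>x)&\ge\oH(x)+\P(YZ>x+M^2,\,|X|\le M,\,Y\le M).
\end{align*}
Divide by $\oF(x)$, let $x\to\infty$ using (\ref{bounded}), and then let $\varepsilon\downarrow0$ and
$M\to\infty$. This proves (\ref{step}).

For a distribution $\nu$ on $[0,\infty)$, let $\Psi\nu$ be the distribution of $(XY+YZ)^+$, where $Z$ has
distribution $\nu$ and is independent of $(X,Y)$. The map $\Psi$ preserves the stochastic order
$\le_{st}$. Separating the first period shows that $\psi_n$ is the tail of $\Psi^n\delta_0$, where
$\delta_0$ is the unit mass at zero. So (\ref{psi}) follows from (\ref{step}) by induction.

Now let $\mu<1$, and choose $z>m/(1-\mu)$. Take $Z\ge0$ with $\P(Z>x)=1\wedge(z\oF(x))$ for $x\ge0$.
Since $m+\mu z<z$, relation (\ref{step}) provides an $x_0>0$ such that $\P(XY+YZ>x)\le\P(Z>x)$ for
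$x\ge x_0$. Let $\nu$ be the distribution of $Z$ given $Z>x_0$. For $x\ge x_0$,
\[
\overline{\Psi\nu}(x)\le\frac{\P(XY+YZ>x)}{\P(Z>x_0)}\le\overline\nu(x),
\]
while $\overline\nu(x)=1$ for $x<x_0$. Hence $\Psi\nu\le_{st}\nu$, and
$\Psi^n\delta_0\le_{st}\Psi^n\nu\le_{st}\Psi^k\nu$ for $n\ge k$. Applying (\ref{step}) $k$ times gives
\[
\limsup\frac{\psi_\infty(x)}{\oF(x)}\le m\sum_{i=0}^{k-1}\mu^i+\frac{\mu^kz}{\P(Z>x_0)} .
\]
For $k\le n\le\infty$ we have $\psi_k\le\psi_n\le\psi_\infty$. As $k\to\infty$, both the last bound and
the limit of $\psi_k(x)/\oF(x)$ tend to $m/(1-\mu)$. Together with (\ref{psi}) for the finitely many
$n<k$, this proves the uniform convergence.
\end{proof}

\end{document}
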